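# What Truncating the Sample Covariance Costs in Sparse Precision Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

To scale up sparse precision estimation, it has been proposed to erase the entries of the sample covariance that lie below the noise level. We determine how well any estimator can do from the truncated matrix. For well-conditioned precision matrices with $s$ nonzeros per column, the Frobenius rate is unchanged, but the minimax spectral rate rises from $s\sqrt{\log p/n}$ to $s^{3/2}\sqrt{\log p/n}$. The required sample size therefore rises from $s^2\log p$ to $s^3\log p$. When $n=p^{o(1)}$ and correlations are thresholded at $c\sqrt{\log p/n}$, the loss sets in exactly at $c=\sqrt2$. Below that value, the spurious correlations that survive determine the erased entries to high accuracy. We also show that a few exact products with the low rank sample covariance restore the original rate.

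## 1 Introduction

Let $R_1,\dots,R_n\in\mathbb R^p$ be i.i.d. Gaussian vectors with covariance $\Sigma$ and sparse precision matrix $\Omega=\Sigma^{-1}$. The sample covariance is $C=AA'$, where $A$ has columns $(R_i-\bar R)/\sqrt n$. The CLIME estimator [2] solves

$$\min\|X\|_1\quad\text{s.t.}\quad\|CX-I\|_\infty\le\lambda .\tag{1}$$

When $p$ is in the millions, $C$ is too large to work with directly. Wang, Banerjee, Hsieh, Ravikumar and Dhillon [14] offer two remedies. One is to multiply through the factor $A$. The other is to zero out the entries of $C$ below a multiple of $\sqrt{\log p/n}$ and round the rest. They regard the second remedy as statistically harmless, because the bounds of [2] depend on $C$ only through $\|C-\Sigma\|_\infty$.

This reasoning shows that one upper bound survives truncation. In spectral norm that bound is $M^2s\sqrt{\log p/n}$, where $M$ bounds the column $\ell_1$ norms of $\Omega$. However, when the spectrum of $\Omega$ is bounded above and below, the rate $s\sqrt{\log p/n}$ is attainable from $C$ [12], while $M$ can still be of order $\sqrt s$. We therefore ask: *how much can be learned about $\Omega$ from the truncated matrix, by any method?*

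In this paper, we give a three-part answer. First, we find the minimax rates in four norms. Truncation costs a factor $M$ in the spectral and matrix $L_1$ norms, $M^2$ in the elementwise maximum norm, and nothing in the Frobenius norm. Second, for $n=p^{o(1)}$ we locate the exact threshold at which the loss appears. Lastly, we show that combining the two remedies of [14] removes the loss.

Rates linear in $M$ were already attainable from entrywise accurate covariance estimates [19]. Recent work on rank correlations removes the dependence on $M$ by proving more than an entrywise bound around $\Sigma$ [18]. Our lower bound shows that something more is necessary. The minimax rate of [3] also contains a factor $M$, but there the least favorable matrices are close to $(M/2)I$, so $M$ is a scale factor. For a fixed spectral range, we know of no earlier spectral lower bound for this problem beyond the full-data rate.

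Two other lines of work are related to our proofs. The gap between the top two eigenvalues of a graph is used in [7] to defeat a particular thresholding algorithm for sparse PCA. We use such a gap to make two models indistinguishable. Our reconstruction result concerns a random geometric graph, and [8, 5] give efficient embedding algorithms for such graphs, with independent points and averaged error bounds. We need dependent points and a bound for every pair.

**Notation:** The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are elementwise. $\|\cdot\|_{L_1}$ is the largest column $\ell_1$ norm, and $\|\cdot\|_{L_2}$ is the spectral norm. A prime denotes transposition. We fix $\kappa>1$, which may be arbitrarily close to 1. Constants in $\lesssim$ and $\asymp$ depend only on $\kappa$, and in Theorem 2 also on $c$.

## 2 Minimax Rates under Truncation

Let $\mathcal U$ be the set of symmetric $p\times p$ matrices $\Omega$ with at most $s$ nonzeros per column and

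$$\kappa^{-1}I\preceq\Omega\preceq\kappa I,\qquad\|\Omega\|_{L_1}\le M .$$

We assume $4\le M\le\sqrt s$ throughout. The other constraints already give $\|\Omega\|_{L_1}\le\kappa\sqrt s$, so dropping the $L_1$ constraint yields the same rates as $M=\sqrt s$.

Each entry of $nC$ or $nC\Omega$ is a sum of $n-1$ i.i.d. products of two centered Gaussians with variances at most $\kappa$. By Bernstein's inequality [13] and a union bound, there is $c_0=c_0(\kappa)\ge1$ such that, for $\log p\le n$, the event

$$\mathcal E=\{\|C-\Sigma\|_\infty\le\varepsilon,\ \ \|C\Omega-I\|_\infty\le\varepsilon\},\qquad\varepsilon=c_0\sqrt{\log p/n},$$

has probability at least $1-1/p$.

A *truncation at level $\delta$* is a measurable map $T:\mathbb R\to\mathbb R$ that vanishes on $[-\delta,\delta]$ and satisfies $|T(x)-x|\le\delta$. Examples are hard thresholding, soft thresholding, and rounding to multiples of $2\delta$. Let $S=T(C)$, applied entrywise. If $\delta\ge2\varepsilon$, then on $\mathcal E$ every surviving entry has $|\Sigma_{ij}|>\delta/2$. Hence $S$ has at most $4\kappa^2/\delta^2$ nonzeros per column.

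For a norm $\|\cdot\|$, define the minimax error

$$\mathcal R=\inf\Big\{r:\ \text{some estimator }\hat\Omega(S)\text{ has }\sup_{\Omega\in\mathcal U}P(\|\hat\Omega-\Omega\|>r)\le\tfrac14\Big\}.$$

Put $\alpha=(1-1/\kappa)/8$ and $c_1=\min\{\alpha,1/(32\kappa)\}$.

**Theorem 1** *Let $p\ge sM^4$ and $2\varepsilon\le\delta\le c_1/s$. For every truncation at level $\delta$, the order of $\mathcal R$ is given by the middle column below.*

| Norm | Minimax error from $S$ | Attainable from $C$ [10, 12] |
|---|---|---|
| spectral | $\min\{Ms\delta,\,1\}$ | $s\varepsilon$ |
| matrix $L_1$ | $Ms\delta$ | $s\varepsilon$ |
| elementwise maximum | $M^2\delta$ | $\varepsilon$ |
| Frobenius, divided by $\sqrt p$ | $\sqrt s\,\delta$ | $\sqrt s\,\varepsilon$ |

Taking $\delta=2\varepsilon$ and $M=\sqrt s$ gives the rates in the abstract. The condition on $p$ is automatic when $p\ge n$ and $Ms\delta\le1$. In that range, CLIME with input $S$ attains the first three rates, after symmetrization for the spectral norm.

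The proof also gives a deterministic statement, which limits every analysis based only on entrywise accuracy.

**Corollary 1** *If $p\ge sM^4$ and $0<\delta\le c_1/s$, then*

$$\sup\big\{\|\Omega-\tilde\Omega\|_{L_2}:\ \Omega,\tilde\Omega\in\mathcal U,\ \|\Omega^{-1}-\tilde\Omega^{-1}\|_\infty\le\delta\big\}\asymp\min\{Ms\delta,1\}.$$

The main difficulty is the spectral lower bound. We need two groups of variables that are strongly coupled in $\Omega$, although every covariance between them is tiny. We couple them by an $m$-regular graph with weights $\theta/m$, where $m\asymp M^2$. This matrix has norm $\theta$. It is the sum of a flat rank one part, whose entries are negligible, and a remainder of norm $O(\theta/\sqrt m)$.

The remainder has large entries, but it is diagonal in the Fourier basis. It can therefore be copied onto auxiliary variables as a sparse matrix with entries $O(\theta m^{-3/2})$. We connect the two copies by three stages of a fast Fourier transform, built into $\Omega$ as an autoregression. The copies then cancel in $\Sigma$ exactly where their entries would be large. The proofs are in Appendices A and B.

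## 3 Undoing the Loss with Low Rank Structure

### 3.1 Spurious Correlations

One may try to avoid the loss by lowering the threshold. To identify the constant, we threshold correlations. Let $S_c$ keep $C_{ij}$ when

$$|C_{ij}|>t\sqrt{C_{ii}C_{jj}},\qquad t=c\sqrt{\log p/n},$$

and be zero elsewhere. Let $\mathcal R_c$ be the spectral minimax error from $S_c$.

**Theorem 2** *Fix $c>0$, and let $p\to\infty$ with $n=p^{o(1)}$ and $s\varepsilon\to0$.*

*(a) If $c<\sqrt2$, some function $\hat C$ of $S_c$ satisfies $\|\hat C-C\|_\infty\le1/n$ with probability tending to one, uniformly over $\mathcal U$. Consequently $\mathcal R_c\lesssim s\varepsilon$.*

*(b) If $c>\sqrt2$, then $\mathcal R_c\asymp\min\{Ms\varepsilon,1\}$.*

A variable that is independent of the others has on average $p^{1-c^2/2+o(1)}$ surviving correlations. These are pure noise, but for $c<\sqrt2$ they fix the relative positions of the rows of $A$. They also far outnumber the $n$ entries in a row of $A$. So the thresholds in (a) avoid the loss only by storing more numbers than the data contain. The proof is in Appendix C.

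### 3.2 Exact Products

If $A$ is still available, we can use $S$ inside the linear program and use $A$ only to correct its right-hand side. This adapts classical iterative refinement [16]. Corrections of this kind also appear in distributed sparse regression [15].

**Algorithm 1** Refined CLIME

1. **Initialization:** $X^0=0$, $b_0=M$.
2. **for** $r=0,1,\dots$ **do**
3. &emsp;$E^r=I+SX^r-A(A'X^r)$
4. &emsp;$\lambda_r=\varepsilon+\delta b_r$, $\quad b_{r+1}=16\kappa s\lambda_r$
5. &emsp;$X^{r+1}\in\operatorname{argmin}\{\|X\|_1:\|SX-E^r\|_\infty\le\lambda_r\}$
6. **end for**

Every step separates over columns, and step 5 has the form solved by the column block ADMM of [14].

**Theorem 3** *Let $2\varepsilon\le\delta\le c_1/s$. On $\mathcal E$, for every $r\ge0$,*

$$\|X^r-\Omega\|_{L_1}\le M(16\kappa s\delta)^r+32\kappa s\varepsilon .$$

Computing $X^{r+1}$ takes $r$ exact products. If $\delta=2\varepsilon$ and $Ms\delta\le1$, a single product gives error $O(s\varepsilon)$. Alternatively, $\delta=c_1/s$ leaves $O(s^2)$ nonzeros per column of $S$, and $O(\log n)$ products suffice.

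## 4 Conclusions

We determined the statistical cost of truncating the sample covariance. Truncation at the noise level preserves the usual rates when $\|\Omega\|_{L_1}$ is bounded, and it preserves the Frobenius rate for every $M$. In spectral norm it can multiply the required sample size by $s$, even for condition numbers close to one. These are worst-case statements, and we have not optimized their constants. The Frobenius estimator in Theorem 1 and the reconstruction in Theorem 2(a) are not claimed to be efficient. The critical threshold when $n$ is a power of $p$ remains open.

# Supplement

## A Upper Bounds

We use the standard cone argument for the Dantzig selector [1].

**Lemma 1** *Let $\Omega\in\mathcal U$ and $16\kappa s\delta\le1$. Let $S,E$ be any matrices with $\|S-\Sigma\|_\infty\le2\delta$ and $\|S\Omega-E\|_\infty\le\lambda$. If $X$ minimizes $\|X\|_1$ subject to $\|SX-E\|_\infty\le\lambda$, then*

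$$\|X-\Omega\|_{L_1}\le16\kappa s\lambda,\qquad\|X-\Omega\|_\infty\le4M\lambda .$$

*Proof:* Let $h$ be a column of $X-\Omega$. The program separates over columns and $\Omega$ is feasible. So at least half of $\|h\|_1$ lies on the support of the corresponding column of $\Omega$, and $\|h\|_1\le2\sqrt s\|h\|_2$. Also $\|\Sigma h\|_\infty\le2\lambda+2\delta\|h\|_1$. Hence

$$\|h\|_1^2\le4\kappa s\,h'\Sigma h\le8\kappa s\lambda\|h\|_1+\tfrac12\|h\|_1^2 ,$$

which gives the first bound. It follows that $\|\Sigma h\|_\infty\le4\lambda$, and $h=\Omega(\Sigma h)$ gives the second. ∎

**Proof of the upper bounds in Theorem 1.** On $\mathcal E$ we have $\|S-\Sigma\|_\infty\le2\delta$. Lemma 1 with $E=I$ and $\lambda=2M\delta$ gives the $L_1$ and elementwise rates. As in [17], replace $X$ by a nearest symmetric matrix in $L_1$ norm. This at most doubles the $L_1$ error, which then dominates the spectral error. If $Ms\delta>1$, use the estimator $I$ instead.

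For the Frobenius norm we use a curvature argument as in [11]. Choose $\hat\Omega\in\mathcal U$ whose inverse $\hat\Sigma$ satisfies $\|\hat\Sigma-S\|_\infty\le2\delta$. Then $\Gamma=\hat\Omega-\Omega$ has at most $2ps$ nonzeros, and

$$\kappa^{-2}\|\Gamma\|_2^2\le\operatorname{tr}(\Gamma\Sigma\Gamma\hat\Sigma)=\operatorname{tr}\big(\Gamma(\Sigma-\hat\Sigma)\big)\le4\delta\sqrt{2ps}\,\|\Gamma\|_2 .$$

Thus $\|\Gamma\|_2/\sqrt p\lesssim\sqrt s\,\delta$. ∎

**Proof of Theorem 3.** We show by induction that $\|X^r-\Omega\|_{L_1}\le b_r$. This holds for $r=0$. Given the bound at $r$, the identity

$$S\Omega-E^r=(C\Omega-I)+(S-C)(\Omega-X^r)$$

gives $\|S\Omega-E^r\|_\infty\le\lambda_r$, and Lemma 1 gives the bound at $r+1$. Finally, $b_{r+1}=16\kappa s\varepsilon+16\kappa s\delta\,b_r$ with $16\kappa s\delta\le1/2$, and summing the geometric series finishes the proof. ∎

## B Lower Bounds

Split the variables into two groups and write

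$$\Omega=\begin{pmatrix}B_1&D\\D'&B_2\end{pmatrix}.$$

Call $\Omega$ *$\delta$-hidden* if $\Omega\in\mathcal U$ and all entries of the off-diagonal block of $\Omega^{-1}$ have modulus at most $\delta/2$. Matrices of order less than $p$ are padded with an identity block in the first group.

**Lemma 2** *If $\Omega$ is $\delta$-hidden and $\delta\ge2\varepsilon$, then in every norm $\mathcal R\ge r:=\left\|\begin{pmatrix}0&D\\D'&0\end{pmatrix}\right\|$.*

*Proof:* Let $Q=\operatorname{diag}(I,-I)$. Then $Q\Omega Q\in\mathcal U$ and $\|\Omega-Q\Omega Q\|=2r$. Multiplying a sample from $\Omega$ by $Q$ produces a sample from $Q\Omega Q$, with sample covariance $QCQ$. On $\mathcal E$, the off-diagonal block of $C$ has entries in $[-\delta,\delta]$, so $T(C)=T(QCQ)$. Any estimator then returns the same matrix for both samples, and it errs by at least $r$ on one of them. The two error probabilities sum to at least $P(\mathcal E)>1/2$. ∎

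In this appendix, $m\ge2$ is the power of two with $M^2/16<m\le M^2/8$. In particular $m\le s/8$.

### B.1 The Spectral Norm

**Lemma 3** *There are symmetric matrices $B,D$ of order $4m^3$ with the following properties.*

*(i) $B$ has at most $2m+1$ nonzeros per column, $\|B-I\|_{L_2}\le3\alpha$, and $\|B\|_{L_1}\le1+3\alpha\sqrt m$.*

*(ii) $D$ has at most $m$ nonzeros per column, $\|D\|_{L_1}\le1$, and $\|D\|_{L_2}\ge\alpha^6/2$.*

*(iii) For $0<\theta\le\alpha$, the off-diagonal block $\Xi$ of $\begin{pmatrix}B&\theta D\\\theta D&B\end{pmatrix}^{-1}$ satisfies $\|\Xi\|_\infty\le4\theta m^{-3/2}$.*

*Proof:* **The graph.** Let $\mathbb F$ be the field with $m$ elements and $\chi(a)=(-1)^{\operatorname{Tr}a}$, so that $\chi(a^2)=\chi(a)$. The matrix $F=(m^{-1/2}\chi(ab))_{a,b\in\mathbb F}$ is symmetric and orthogonal. Let $e\in\mathbb R^{\mathbb F}$ be the indicator of $0$, and let $f=Fe$, whose entries all equal $m^{-1/2}$.

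Let $L$ be the adjacency matrix on $\mathbb F^2$ that joins $(y,x)$ to $(\tilde y,\tilde x)$ when $y+\tilde y=(x+\tilde x)^3$. It has $m$ ones per column. It is diagonalized by $F\otimes F$, with eigenvalues $\nu(b,a)=\sum_x\chi(bx^3+ax)$. Clearly $\nu(0,0)=m$, and $\nu(0,a)=0$ for $a\ne0$. For $b\ne0$, a classical computation [6] gives

$$\nu(b,a)^2=\sum_u\chi(bu^3+au)\sum_x\chi\big(x^2(bu+b^2u^4)\big)\le4m,$$

because the inner sum vanishes unless $bu+b^2u^4=0$.

Let $L_0$ be $L$ with $1/m$ subtracted from every entry. This removes the eigenvalue $m$. On $\mathbb R^{\mathbb F}\otimes\mathbb R^{\mathbb F}\otimes\mathbb R^{\mathbb F}$, with coordinates $(z,y,x)$, put

$$g=e\otimes f\otimes f,\qquad G=m\,gg',\qquad H=ee'\otimes L_0,\qquad P=I\otimes ff'\otimes I .$$

Then

$$G+H=ee'\otimes L,\qquad\|H\|_{L_2}\le2\sqrt m,\qquad Pg=g,\qquad PH=HP=0 .$$

**The Fourier stages.** Define the symmetric orthogonal matrices

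$$W_0=I\otimes I\otimes I,\quad W_1=F\otimes I\otimes I,\quad W_2=F\otimes F\otimes I,\quad W_3=F\otimes F\otimes F .$$

We claim that

$$\|W_ig\|_\infty\le\frac1m\ \text{ for }i\le2,\qquad\|W_iHW_j\|_\infty\le\frac2{\sqrt m}\ \text{ for }(i,j)\ne(0,0).\tag{2}$$

The first bound is immediate. For the second, write $W_i=F\otimes V_i$ when $i\ge1$. If $i,j\ge1$, then $W_iHW_j=ff'\otimes V_iL_0V_j$ has entries at most $\|L_0\|_{L_2}/m\le2/\sqrt m$.

If $i\ge1$ and $j=0$, then $W_iH=fe'\otimes V_iL_0$, and it suffices to show $\|V_iL_0\|_\infty\le2$. On each line $\{x=\text{const}\}$, a column of $L$ has exactly one nonzero entry, so a column of $L_0$ has $\ell_1$ norm at most 2 there. Hence $\|V_iL_0\|_\infty$ is at most $1$, $2/\sqrt m$ and $2$ for $i=1,2,3$. The case $i=0$ follows by transposition.

**The matrices.** Let $K=(\alpha^{|i-j|})_{0\le i,j\le3}$. Obtain $K_0$ from $K$ by zeroing the off-diagonal entries of the last row and column. Let $b_0,\dots,b_3$ be the standard basis of $\mathbb R^4$, and let $W=\operatorname{diag}(W_0,\dots,W_3)$. Set

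$$B=W\big(K^{-1}\otimes(I-P)+K_0^{-1}\otimes P\big)W,$$

$$D=\frac1{2m}W\big(\alpha^6\,b_0b_0'\otimes(G+H)-b_3b_3'\otimes H\big)W .$$

The matrix $(1-\alpha^2)K^{-1}$ is tridiagonal, with diagonal $(1,1+\alpha^2,1+\alpha^2,1)$ and off-diagonal entries $-\alpha$. The matrix $K_0^{-1}$ is the direct sum of the analogous $3\times3$ inverse and the scalar 1. By row sums, both inverses are within $2\alpha/(1-\alpha)\le3\alpha$ of $I$ in spectral norm.

The two inverses differ only in positions $i,j\in\{2,3\}$, and for such $i$ we have $W_iP=(I\otimes ee'\otimes I)W_i$. So block $(i,j)$ of $B$ is $W_iW_j$ multiplied on the left by a diagonal matrix whose entries are $(K^{-1})_{ij}$ or $(K_0^{-1})_{ij}$. Each column of $W_iW_{i\pm1}$ has $m$ nonzeros, of modulus $m^{-1/2}$. This proves (i).

The matrix $D$ has two nonzero blocks, both on the diagonal. The first is $\frac{\alpha^6}{2m}ee'\otimes L$, whose spectral and $L_1$ norms equal $\alpha^6/2$. The second is the tensor product of $ff'$ with a diagonal matrix whose entries have modulus at most $m^{-1/2}$. This proves (ii).

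**The cancellation.** Since $\|B^{-1}\|_{L_2}\le2$, the Neumann series converges and gives

$$\Xi=-\sum_{l\ \mathrm{odd}}(\theta B^{-1}D)^lB^{-1}.$$

Both $WBW$ and $WDW$ commute with $I\otimes P$. We can therefore compute $W\Xi W$ separately on the range and the kernel of this projection.

On the range only $G$ contributes. With $\vartheta=\theta\alpha^6/2$, the series sums to

$$-\frac{\vartheta}{1-\vartheta^2}(K_0b_0)(K_0b_0)'\otimes gg' .$$

Since $K_0b_0=(1,\alpha,\alpha^2,0)'$, (2) shows that this adds at most $\theta m^{-2}$ to $\|\Xi\|_\infty$.

On the kernel only $H$ contributes. The term $l=1$ adds to block $(i,j)$ of $\Xi$ the matrix

$$-\frac{\theta}{2m}\big(\alpha^{6+i+j}-\alpha^{6-i-j}\big)W_iHW_j .$$

This vanishes for $(i,j)=(0,0)$. By (2), its entries are at most $\theta m^{-3/2}$ in every other block.

Finally, $WDW$ has norm at most $m^{-1/2}$ on the kernel. The terms $l\ge3$ therefore have total spectral norm at most

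$$\frac{16\theta^3m^{-3/2}}{1-4\theta^2/m}\le\theta m^{-3/2},$$

as $\theta\le1/8$. Adding the three contributions proves (iii). ∎

**Lemma 4** *For $p\ge sM^4$ and every $\delta>0$, there is a $\delta$-hidden matrix whose off-diagonal block has spectral norm $\gtrsim\min\{Ms\delta,1\}$. Its second group has at most $s^3$ variables.*

*Proof:* Let $k=\lfloor s/(2m)\rfloor$, so that $s/4\le km\le s/2$. Let $\Pi$ be the $k\times k$ projection with all entries $1/k$. Take both diagonal blocks equal to $I_k\otimes B$ and the off-diagonal block equal to $\theta\,\Pi\otimes D$, where

$$\theta=\min\{\alpha,\ \delta km^{3/2}/8\}\ge\min\{\alpha,\ Ms\delta/128\}.$$

This matrix has order $8km^3\le sM^4$ and at most $2m+1+km\le s$ nonzeros per column. Its spectrum lies in $[1-4\alpha,1+4\alpha]\subset[1/\kappa,\kappa]$, and its $L_1$ norm is at most $1+4\alpha\sqrt m\le M$.

By the Neumann series, the off-diagonal block of its inverse is $\Pi\otimes\Xi$. The entries of this block are at most $4\theta/(km^{3/2})\le\delta/2$. Finally, $\|\theta\,\Pi\otimes D\|_{L_2}\ge\theta\alpha^6/2$. ∎

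### B.2 The Other Norms

Here rank one couplings suffice. We use two kinds of pairs $(B,v)$, both satisfying $v'Bv=1$.

- A *star* has order $m+1$. With $u$ the first basis vector and $v$ the constant unit vector on the other $m$ coordinates, $B=I+\alpha(uv'+vu')$. Thus $Bv=v+\alpha u$.
- A *flat* pair has order $\ell=\lfloor s/2\rfloor$, with $B=I$ and $v$ the constant unit vector.

**Lemma 5** *Let $\delta\le\alpha/s$. Take two such pairs, and let $n_i$ be the support size of $v_i$. Set $\theta=\delta\sqrt{n_1n_2}/4$ and $D=\theta(B_1v_1)(B_2v_2)'$. The resulting matrix is $\delta$-hidden.*

*Proof:* Its order is at most $s$, and $\theta\le\alpha/8$. Its distance from $I$ in spectral norm is at most $\alpha+2\theta\le2\alpha$. For two flat pairs, the rows and columns of $D$ have $\ell_1$ norm $\theta$. Otherwise they have $\ell_1$ norm at most $2\theta\max_i\sqrt{n_i}\le\alpha\sqrt m$. So the $L_1$ norm of the whole matrix is at most $1+2\alpha\sqrt m\le M$. The off-diagonal block of the inverse is $-\frac{\theta}{1-\theta^2}v_1v_2'$, whose entries are at most $\delta/2$ in modulus. ∎

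**Proof of the lower bounds in Theorem 1.** We apply Lemma 2 in each case. Lemma 4 gives the spectral bound, and Lemma 5 gives the others.

- With two stars, $D_{11}=\alpha^2m\delta/4\gtrsim M^2\delta$.
- With a star and a flat pair, the first row of $D$ has $\ell_1$ norm $\alpha\sqrt m\,\ell\delta/4\gtrsim Ms\delta$.
- With two flat pairs, $\|D\|_2=\ell\delta/4$. A direct sum of $\lfloor p/(2\ell)\rfloor$ copies is still $\delta$-hidden, and its off-diagonal block has Frobenius norm $\gtrsim\sqrt{ps}\,\delta$. ∎

**Proof of Corollary 1.** For the lower bound, take $\Omega$ from Lemma 4 and $\tilde\Omega=Q\Omega Q$. For the upper bound, apply Lemma 1 with $S=\Omega^{-1}$, $E=I$ and $\lambda=2M\delta$ to both $\Omega$ and $\tilde\Omega$. The same minimizer is within $O(Ms\delta)$ of each in $L_1$ norm, and $\Omega-\tilde\Omega$ is symmetric. The bound $\kappa$ is trivial. ∎

## C The Transition at $c=\sqrt2$

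Throughout this appendix, $p$ is large and all $o(1)$ terms are uniform over $\mathcal U$.

Let $d=n-1$. The sample correlations have the form $\langle u_i,u_j\rangle$, where $u_i=g_i/\|g_i\|_2$ and each $g_i$ is standard Gaussian in $\mathbb R^d$. Jointly, the $g_i$ are Gaussian with covariance $\operatorname{Corr}(R_1)\otimes I_d\preceq\kappa^2I$. Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^d$.

### C.1 Preliminaries

Theorem 1(i) of [4] states that, under this covariance bound,

$$\mathbb E\prod_i\psi_i(g_i)\le\prod_i\big(\mathbb E\,\psi_i(g_i)^{\kappa^2}\big)^{1/\kappa^2}$$

for all nonnegative measurable $\psi_i$. In particular, $\mathbb E\exp(\kappa^{-2}\sum_i\psi(u_i))\le(\int e^\psi d\sigma)^{p/\kappa^2}$. For $0\le\psi\le1$, using $e^\psi\le1+2\psi$, we get

$$P\Big(\sum_i\psi(u_i)>2p\int\psi\,d\sigma+\kappa^2z\Big)\le e^{-z}.\tag{3}$$

If $|\psi|\le1$, $N\ge1$ and $p\int\psi^2d\sigma\le N$, we apply the same inequality to $\pm N^{-1/3}\psi$ and use $e^x\le1+x+x^2$ for $|x|\le1$. This gives

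$$P\Big(\Big|\sum_i\psi(u_i)-p\int\psi\,d\sigma\Big|>2N^{2/3}\Big)\le2e^{-N^{1/3}/\kappa^2}.\tag{4}$$

Now let $c<\sqrt2$ and $\gamma=1-c^2/2$. Let $\phi$ be the tent function of height one on $[t,t+2/d]\subset[t,2t]$, and put

$$q=\int\phi(\langle u,w\rangle)\,d\sigma(w),\qquad k(u,w)=\frac{\phi(\langle u,w\rangle)}q,\qquad N=pq,\qquad\zeta=N^{-1/4}.$$

The density of $\langle u,w\rangle$ is of order $\sqrt d\,(1-r^2)^{(d-3)/2}$, so $N=p^{\gamma+o(1)}$. Thus $k$ is $p$-Lipschitz in each argument. Also $d$ and $1/t$ are $p^{o(1)}$. The matrix $S_c$ determines every $k(u_i,u_j)$.

Let $\mathcal K$ be the operator on $L^2(\sigma)$ with kernel $k$. By the Funk–Hecke formula, its eigenvalue on harmonics of degree $j$ is an average of the normalized Gegenbauer polynomial $G_j(r)$ over $r\in[t,2t]$. So constants have eigenvalue 1, and linear functions have an eigenvalue $\mu\in[t,2t]$.

Laplace's formula reads $G_j(r)=\mathbb E(r+\mathrm i\sqrt{1-r^2}\,\xi)^j$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Hence all eigenvalues with $j\ge2$ have modulus at most

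$$\lambda_*=4t^2+\frac1{d-1}=o(\mu).\tag{5}$$

We also need the overlap bound

$$\int k(u,w)k(v,w)\,d\sigma(w)\le\begin{cases}1/q&\text{always},\\p^{o(1)}&\text{if }\langle u,v\rangle\le\sqrt\varepsilon .\end{cases}\tag{6}$$

In the second case, the integrand is at most $q^{-2}$ and is supported on the cap $\langle u+v,w\rangle\ge2t$. This cap has measure at most $\exp(-dt^2/(1+\sqrt\varepsilon))=q^2p^{o(1)}$.

### C.2 Regular Configurations

For a signed measure $\nu$ on the sphere, let $f_\nu=\int k(w,\cdot)\,d\nu(w)$. Write $\|f\|_\sigma$ for the $L^2(\sigma)$ norm, and $\|f\|_u^2=p^{-1}\sum_if(u_i)^2$. Call a configuration of unit vectors $(u_i)$ *regular* if the following hold.

**(R1)** For all unit $w$, we have $p^{-1}\sum_ik(w,u_i)\le2$ and $\|p^{-1}\sum_ik(w,u_i)u_i-\mu w\|_2\le\zeta$.

**(R2)** If $\nu$ has total variation $a\le2$ and $\sup|f_\nu|\le2$, then $\|f_\nu\|_u^2\le8\|f_\nu\|_\sigma^2+a\zeta$.

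**(R3)** For each $i$, at most $\sqrt N$ indices $j$ have $\langle u_i,u_j\rangle>\sqrt\varepsilon$.

**Lemma 6** *The sample configuration is regular with probability $1-o(1)$.*

*Proof:* Fix a $p^{-3}$-net of the sphere with at most $(3p^3)^d$ points. For each net point $w$, apply (4) to $\phi(\langle w,\cdot\rangle)$ and to its products with the $d$ coordinates. Since $d\log p=o(N^{1/3})$ and $\sqrt d\,N^{-1/3}=o(\zeta)$, a union bound and the Lipschitz property give (R1).

On $\mathcal E$, the inequality $\langle u_i,u_j\rangle>\sqrt\varepsilon$ forces $\Sigma_{ij}\ge\sqrt\varepsilon/(4\kappa)$. As $\sum_j\Sigma_{ij}^2\le\kappa^2$, there are at most $16\kappa^4/\varepsilon\le\sqrt N$ such $j$. This gives (R3).

For (R2), note that (R1) gives $\|k(w,\cdot)\|_u^2\le2/q$. If $a\le\sqrt N/p$, then $\|f_\nu\|_u^2\le2a^2/q\le2a/\sqrt N\le a\zeta$.

Otherwise we use Maurey's sampling argument [9]. Let $\ell=\lceil ap/\sqrt N\rceil\le2ap/\sqrt N$. Draw $\ell$ independent terms. With probability $ap/(\ell\sqrt N)$ a term is $\pm k(w,\cdot)$, where $w\sim|\nu|/a$ and the sign is that of $\nu$ at $w$. Otherwise the term is zero.

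Let $\tilde f$ be $\sqrt N/p$ times the sum of the terms. Then $\mathbb E\tilde f=f_\nu$, and

$$\mathbb E\big(\|\tilde f-f_\nu\|_u^2+\|\tilde f-f_\nu\|_\sigma^2\big)\le3a/\sqrt N .$$

Fix a realization that meets this bound, and move its points $w$ to the net. This changes $\tilde f$ uniformly by at most $2a/p^2$, so both squared distances remain at most $4a/\sqrt N$.

For each $\ell$, the resulting $\tilde f$ lies in a deterministic family of at most $p^{4\ell d}$ functions. Let $\bar f$ be $\tilde f$ clipped to $[-2,2]$. Apply (3) with $\psi=\bar f^2/4$ and $z=5\ell d\log p$, and take a union bound over all these families. With probability $1-o(1)$, every member satisfies

$$\|\bar f\|_u^2\le2\|\tilde f\|_\sigma^2+20\kappa^2\ell d\log p/p .$$

Clipping does not increase the distance to $f_\nu$. Therefore $\|f_\nu\|_u^2\le8\|f_\nu\|_\sigma^2+O(ad\log p/\sqrt N)$, which gives (R2). ∎

**Lemma 7** *Let $(u_i)$ and $(v_i)$ be regular, with $k(u_i,u_j)=k(v_i,v_j)$ for all $i,j$. Then, with $\beta=\gamma/20$,*

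$$\max_{i,j}|\langle u_i,u_j\rangle-\langle v_i,v_j\rangle|\le p^{-\beta/4+o(1)} .$$

*Proof:* Integrating the vector in (R1) against $d\sigma(w)$ and against $w'\,d\sigma(w)$ gives

$$\Big\|\frac1p\sum_iu_i\Big\|_2\le\zeta,\qquad\Big\|\frac1p\sum_iu_iu_i'-\frac Id\Big\|_{L_2}\le\frac\zeta\mu .\tag{7}$$

The same bounds hold for $(v_i)$. Let $\Lambda=\frac dp\sum_iv_iu_i'$, so that $\|\Lambda\|_{L_2}\le d$. Fix a unit vector $e$, and put

$$y_i=\frac{\langle e,v_i-\Lambda u_i\rangle}{d+1}\in[-1,1],\qquad f=\frac1p\sum_iy_i\,k(u_i,\cdot).$$

Applying (R1) to both configurations gives

$$\sup|f|\le2,\qquad|f(u_i)-\mu y_i|\le\zeta\quad\text{for all }i.\tag{8}$$

**The $y_i$ are small on average.** Let $Y^2=p^{-1}\sum_iy_i^2\le1$. By (7), both $\int f\,d\sigma=p^{-1}\sum_iy_i$ and

$$\int f(w)\,w\,d\sigma(w)=\frac\mu{d+1}\Big(\frac Id-\frac1p\sum_iu_iu_i'\Big)\Lambda'e$$

have norm at most $\zeta$. So the projection of $f$ onto the affine functions has norm at most $(1+\sqrt d)\zeta\le\sqrt\zeta$. By (5), $\|\mathcal Kf\|_\sigma\le\lambda_*\|f\|_\sigma+\sqrt\zeta$.

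Condition (R2) applies to $f$, and also to $\mathcal Kf$ with $d\nu=f\,d\sigma$. Hence

$$\|f\|_\sigma^2=\frac1p\sum_iy_i(\mathcal Kf)(u_i)\le Y\|\mathcal Kf\|_u\le Y\big(3\lambda_*\|f\|_\sigma+5\sqrt\zeta\big),$$

so $\|f\|_\sigma\le3\lambda_*Y+3\zeta^{1/4}$. By (8) and (R2),

$$\mu Y\le\|f\|_u+\zeta\le9\lambda_*Y+11\zeta^{1/4}.$$

Since $\lambda_*=o(\mu)$, we get $Y\le p^{-\gamma/16+o(1)}\le p^{-\beta}$.

**Every $y_i$ is small.** For an index set $J$ of size $ap$ with $a\le p^{-\beta}$, let $f_J=p^{-1}\sum_{i\in J}k(u_i,\cdot)$. By (6) and (R3), $\|f_J\|_\sigma^2\le a^2p^{o(1)}+a/\sqrt N$. By (R2),

$$\|f_J\|_u^2\le a\,p^{-\beta+o(1)}.\tag{9}$$

Let $\tau_l=(4/\mu)^lp^{-\beta/4}$ and $J_l=\{i:|y_i|>\tau_l\}$. These sets decrease with $l$, and $|J_0|\le p^{1-\beta}$ by Markov's inequality. For $i\in J_{l+1}$, (8) and (R1) give

$$4\tau_l<\mu|y_i|\le f_{J_l}(u_i)+2\tau_l+\zeta .$$

As $\zeta\le\tau_0$, this forces $f_{J_l}(u_i)\ge\tau_0$. By (9), $|J_{l+1}|\le p^{-\beta/2+o(1)}|J_l|$. So $J_l$ is empty for the constant $l=\lceil3/\beta\rceil$. Since $e$ was arbitrary,

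$$\max_i\|v_i-\Lambda u_i\|_2\le p^{-\beta/4+o(1)}.$$

Comparing second moments through (7) now gives $\|\Lambda\Lambda'-I\|_{L_2}\le p^{-\beta/4+o(1)}$. As $\Lambda$ is square, the same bound holds for $\Lambda'\Lambda$, and the claim follows. ∎

### C.3 Proof of Theorem 2

(a) Choose any regular configuration $(v_i)$ whose kernel values agree with those read from $S_c$. Regular configurations form a compact set, so the choice can be made measurably. Put $\hat C_{ij}=\sqrt{C_{ii}C_{jj}}\,\langle v_i,v_j\rangle$, using the diagonal kept in $S_c$.

By Lemmas 6 and 7, with probability $1-o(1)$ such a configuration exists and

$$\|\hat C-C\|_\infty\le p^{-\beta/4+o(1)}\le1/n .$$

On $\mathcal E$ we then have $\|\hat C-\Sigma\|_\infty\le2\varepsilon$ and $\|\hat C\Omega-I\|_\infty\le\varepsilon+M/n\le2\varepsilon$. Lemma 1 and symmetrization give spectral error $O(s\varepsilon)$.

(b) On $\mathcal E$ we have $\|S_c-C\|_\infty\le2\kappa t$. The upper bound follows as in Appendix A, with $\delta=\max\{2\kappa t,2\varepsilon\}$.

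For the lower bound, fix $\eta>0$ with $\sqrt2+\kappa\eta c<c$, and take the matrix of Lemma 4 with $\delta=2\eta t$. There are at most $ps^3=p^{1+o(1)}$ pairs $(i,j)$ across the two groups. Each has population correlation $|\rho_{ij}|\le\kappa\eta t$. Regressing $g_j$ on $g_i$ gives

$$\langle u_i,u_j\rangle=\frac{\rho_{ij}\|g_i\|_2+\sqrt{1-\rho_{ij}^2}\,Z_{ij}}{\|g_j\|_2},\qquad Z_{ij}\sim N(0,1).$$

With probability $1-o(1)$, all $\|g_i\|_2$ equal $(1+o(1))\sqrt n$ and all $|Z_{ij}|$ are at most $\sqrt{2\log(ps^3)}$. Every sample correlation across the groups then has modulus at most

$$(\sqrt2+\kappa\eta c+o(1))\sqrt{\log p/n}<t .$$

So $C$ and $QCQ$ yield the same $S_c$. The argument of Lemma 2 now gives $\mathcal R_c\gtrsim\min\{Ms\varepsilon,1\}$. ∎
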